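# How to Price Complementary Data: A Sharp Threshold for Equilibrium under CES Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulkarni, Shahkar and Mehta (2026) proved that a data market has equilibrium prices with trade when its buyers share a Leontief valuation and have positive utility thresholds. They also showed that existence fails for linear valuations, and left open the constant elasticity of substitution (CES) valuations in between. We locate the boundary. Replace the minimum in their utility function by a power mean with exponent $\rho$. If every buyer has an exponent $\rho_i\in[-\infty,-1]$, then an exact equilibrium with trade exists for any numbers of buyers and sellers, even when the exponents differ across buyers. It gives all sellers equal revenue and can be computed in polynomial time. The Leontief existence theorem is the case $\rho_i=-\infty$. The bound $-1$ is optimal: for every $\rho\in(-1,1)$ there is a two-seller market with common exponent $\rho$ and no equilibrium with trade. Existence is proved through a function of one variable that bounds the gain from every unilateral deviation from uniform prices.

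## 1. Introduction

A buyer who trains or evaluates a model often needs data from several sources. Since a dataset can be copied for every buyer, its price cannot be found by matching demand to a fixed supply. Kulkarni, Shahkar and Mehta (2026), henceforth KSM, therefore take equilibrium prices to be a Nash equilibrium of the game among the sellers. Their main theorem gives existence and efficient computation when the datasets are perfect complements.

Perfect complementarity is a strong requirement. Consider a buyer who averages equally noisy sample means from several regions. With sample sizes $y_1,\dots,y_m$, her variance is proportional to $\sum_j 1/y_j$. She needs every region, but she will trade some expensive samples for cheap ones. Her preferences are CES with exponent $-1$, and neither the Leontief nor the linear analysis applies to her. KSM name CES utilities as the next case to understand, which raises the following question.

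> *How much substitution between datasets can a data market tolerate before equilibrium prices cease to exist?*

For the power-mean extension of the KSM model, we show that the answer is an elasticity of substitution of exactly $1/2$.

### 1.1. Model and Contributions

There are $m$ sellers, each with one dataset, and $n$ buyers. Each buyer has a budget and a positive utility threshold. She buys her best affordable bundle if it meets her threshold, and otherwise buys nothing.

**Equilibrium.** Prices are in equilibrium if no seller gains by changing her own price. Prohibitively high prices can form an equilibrium in which nothing is sold, so the question is whether an equilibrium *with trade* exists.

**Utility model.** In KSM, buyers have a common vector $\mathbf w$ of desired amounts. The quality of a bundle is the minimum, over datasets, of the fraction of $w_j$ obtained. We let buyer $i$ combine these fractions by a power mean with her own exponent $\rho_i$. The exponents $-\infty,-1,0,1$ give the minimum and the harmonic, geometric and arithmetic means. The rest of the model is unchanged, including the upper limits on quantities.

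**Equilibrium Guarantees.**

**Strongly complementary data: all $\rho_i\le-1$.**

- An equilibrium with trade and equal seller revenues always exists (Theorem 3.6).
- An exact such equilibrium, with rational prices, can be computed in polynomial time (Theorem 3.7).
- Among equilibria with equal seller revenues, one simultaneously maximizes revenue, participation and every buyer's utility (Theorem 3.8).

**Weakly complementary and substitutable data: $\rho>-1$.**

- For every $\rho\in(-1,1)$, equilibrium with trade can fail with two sellers and a common valuation (Theorem 4.1). This includes the complementary range $-1<\rho<0$ and the Cobb–Douglas case $\rho=0$.

Our power mean treats the fractions symmetrically, as the minimum does. This hypothesis cannot be dropped: with unequal CES share parameters, existence fails for every finite $\rho<1$ (Theorem 4.2).

**Techniques.** In a Leontief market, all purchases depend on the single number $\sum_j w_jp_j$. The graph-of-deviations of KSM relies on this. Here there is no such number, and the order in which buyers leave the market depends on relative prices. We instead bound a deviator's gain, buyer by buyer, by an integral along the line of uniform prices. The kernel of this integral is the same for all buyers. Summing and integrating by parts shows that every maximizer of an explicit function of one variable is an equilibrium.

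**Implications.** A platform can recommend stable prices with equal seller revenues whenever no buyer's elasticity of substitution exceeds $1/2$. Knowing only that the datasets are complements is not enough.

**Other Related Work.** The model, the states and the CONSTPROD prices used below are due to KSM. For linear valuations, Chaudhury et al. (2026) show that even $1.363$-approximate equilibria may fail to exist, and obtain approximate stability with nonlinear prices.

Pricing perfect complements goes back to Cournot; see Amir & Gama (2025). Babaioff et al. (2017) prove existence with trade for two sellers and discrete demand. They also show that cheaper equilibria have higher revenue, and Theorem 3.8 adapts this argument and its counterpart in KSM. Roberts & Sonnenschein (1976) prove existence of symmetric Cournot equilibria without concavity. The idea of obtaining Cournot equilibria by maximizing one function appears in Bergstrom & Varian (1985) and Monderer & Shapley (1996). In these Cournot models, players interact through a single sum.

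The exponent $-1$ also separates tractable from hard CES exchange markets for rivalrous goods (Codenotti et al., 2005; Chen et al., 2017). There the favorable side is $\rho\ge-1$, the opposite of ours.

## 2. Notation and Preliminaries

There are $m\ge2$ sellers and $n\ge1$ buyers. Seller $j$ posts a price $p_j\ge0$ per unit. Buyer $i$ has a budget $b_i>0$, a threshold $\tau_i\in(0,1]$ and an exponent $\rho_i\in[-\infty,1)$. The common proportion vector is $\mathbf w\in(0,1]^m$.

**CES Valuations.** A bundle $\mathbf x\in[0,1]^m$ has coverage $y_j=\min\{x_j,w_j\}/w_j$. Its *quality* for exponent $\rho$ is
$$M_\rho(\mathbf y)=\Big(\frac1m\sum_j y_j^{\rho}\Big)^{1/\rho}.$$
The cases $\rho\in\{-\infty,0\}$ and $y_j=0$ are defined by limits. Buyer $i$ has utility $v_i(M_{\rho_i}(\mathbf y))$ if $M_{\rho_i}(\mathbf y)\ge\tau_i$, and zero otherwise. Here $v_i$ is strictly increasing with $v_i(0)=0$. For $\rho_i=-\infty$ this is Equation (1) of KSM.

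A buyer is *active* if she can afford quality $\tau_i$. She then buys a cheapest bundle of maximum affordable quality. The word "cheapest" matters only in that she pays for nothing useless, as in KSM. Inactive buyers buy nothing.

Measuring quantities by $y_j$ and prices by $w_jp_j$ leaves all payments unchanged. **We therefore take $\mathbf w=\mathbf 1$ from now on.** The constraints $y_j\le1$ are called *caps*. Write
$$\beta_i=\frac{b_i}{m},\qquad t_i=\frac{\beta_i}{\tau_i}\ge\beta_i,\qquad \sigma_i=\frac1{1-\rho_i},\qquad \theta_i=1-\sigma_i .$$
The number $\sigma_i$ is the elasticity of substitution, and $\rho_i\le-1$ is equivalent to $\theta_i\in[1/2,1]$.

**Market Equilibrium.** A seller's revenue is the total payment she receives. A price vector is an *equilibrium* if no seller can increase her revenue by changing her price. It has *trade* if some buyer is active. It is *equitable* if it has trade and all sellers earn the same revenue.

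We write $(p,t)$ for the price vector in which one seller charges $p$ and all others charge $t$. That seller's revenue is $R(p,t)$. For $\theta>0$, let
$$c_\theta(p,t)=\Big(\frac{p^\theta+(m-1)t^\theta}{m}\Big)^{1/\theta}.$$
This mean lies between $p$ and $t$ and is nondecreasing in $\theta$.

## 3. Strongly Complementary Data

Throughout this section $\rho_i\le-1$ for all $i$, except that Claim 3.1 holds for every $\rho_i<1$. We first describe how buyers respond to a single deviation, then prove existence, and finally compare equilibria. Omitted proofs are in Appendix A.

### 3.1. Structural Results

**Claim 3.1.** *At prices $(p,t)$ with $p,t>0$, buyer $i$'s quality-maximizing bundle pays the seller charging $p$ the amount*
$$r_i(p,t)=\min\big\{p,\ \max\{b_is,\ b_i-(m-1)t\}\big\},\qquad s=\frac{p^{\theta_i}}{p^{\theta_i}+(m-1)t^{\theta_i}}.\tag{1}$$
*If $p\le t$, this equals $\min\{p,b_is\}$. In particular, $r_i(t,t)=\min\{t,\beta_i\}$.*

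*Proof.* If the buyer can afford everything, she pays $p$, in agreement with (1). Otherwise she spends her whole budget and buys equal amounts from the other sellers. Her bundle is then determined by her payment $r$ to the first seller, and the caps read $b_i-(m-1)t\le r\le p$.

Quality is concave in $r$. Without caps, it is maximized by spending on each dataset in proportion to the $\theta_i$-th power of its price, that is, at $r=b_is$. Projecting onto the feasible interval gives (1).

Finally, suppose $p\le t$ and $b_is<p$. Since $\theta_i\le 1$, we have $b_i(1-s)=b_is(m-1)(t/p)^{\theta_i}<(m-1)t$, so the maximum in (1) equals $b_is$. ∎

**Claim 3.2.** *If $c_1(p,t)\le t_i$, buyer $i$ is active at $(p,t)$. If she is active at $(p,t)$ with $p,t>0$, then $c_{1/2}(p,t)\le t_i$.*

*Proof.* The bundle $\tau_i\mathbf 1$ costs $m\tau_ic_1(p,t)$, which gives the first statement. Without caps, the best affordable bundle is $y_j=\beta_ip_j^{\theta_i-1}/c_{\theta_i}^{\theta_i}$, and its quality is $\beta_i/c_{\theta_i}$. Activity therefore implies $t_i\ge c_{\theta_i}\ge c_{1/2}$. ∎

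**State.** Following KSM, we call the numbers $t_1,\dots,t_n$ *states*. The CONSTPROD prices at $t$ are $(t,\dots,t)$, or $p_j=t/w_j$ in the original units. By Claim 3.2, buyer $i$ is active at these prices exactly when $t\le t_i$.

**Claim 3.3.** *Every equitable equilibrium consists of the CONSTPROD prices at a state.*

*Proof.* By her optimality conditions, an active buyer pays a seller with $p_j>0$ the amount $\min\{p_j,\lambda_ip_j^{\theta_i}\}$, for some $\lambda_i>0$ independent of $j$. This is positive and strictly increasing in $p_j$. Equal revenues therefore force a common price $t$.

If $t$ is not a state, a small increase by one seller keeps every active buyer active, by Claim 3.2. It also strictly increases each of their payments to that seller. ∎

### 3.2. Equilibrium Existence

**Definition 3.4** (State potential). Let
$$\psi_i(u)=\begin{cases}m,&0<u<\beta_i,\\ \theta_i(m-1)\beta_i/u,&u\ge\beta_i.\end{cases}$$
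Let $\Psi_i$ be the signed measure with density $\psi_i$ on $(0,t_i)$ and an atom of mass $-\beta_i$ at $t_i$. Put $\Psi=\sum_i\Psi_i$ and $\gamma=(m-1)/2$. The *state potential* is
$$\Phi(t)=\int_{(0,t)}u^{\gamma}\,d\Psi(u).$$

The density $\psi_i(u)$ is $m$ times a seller's marginal revenue from buyer $i$ at the uniform price $u$. The atom is the payment lost when that buyer leaves. The next lemma shows that these local quantities control deviations of every size.

**Lemma 3.5.** *Let $p,t>0$, $z=c_{1/2}(p,t)$ and $k(u)=m-(m-1)\sqrt{t/u}$. Then*
$$R(p,t)-R(t,t)\le\begin{cases}\displaystyle\int_{[t,z)}k\,d\Psi,&p>t,\\[3mm] \displaystyle-\int_{[z,t)}k\,d\Psi,&p<t.\end{cases}$$

*Proof.* It suffices to prove the inequality for the payment of one buyer $i$, with $\Psi_i$ in place of $\Psi$. Drop the index from $b_i,\beta_i,\theta_i,\psi_i$. For $u$ between $t$ and $z$, define
$$\pi(u)=\big(m\sqrt u-(m-1)\sqrt t\big)^2=u\,k(u)^2 .$$
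On this interval $k>0$ and $c_{1/2}(\pi(u),t)=u$. Also $\pi(t)=t$, $\pi(z)=p$, and
$$\pi'=mk,\qquad k'=\frac{m-1}{2u}\sqrt{t/u}.\tag{2}$$
Write $c=c_\theta(\pi(u),t)$ and $r(u)=r_i(\pi(u),t)$. Let $f(u)=\beta(\pi/c)^\theta$, which is the term $bs$ of (1) at prices $(\pi(u),t)$. Differentiating gives
$$f'(u)=\frac{\theta(m-1)\beta}{u}\cdot\frac1k\Big(\frac{\pi t}{c^2}\Big)^{\theta}>0.\tag{3}$$

**Upward deviations ($p>t$).** On $[t,z]$ we have $k\ge1$ and $\pi\ge c\ge u\ge t$. Hence $\pi t/c^2\le\pi/u=k^2$. Since $\theta\le1$, (3) gives
$$f'\le k\psi\quad\text{for }u\ge\beta.\tag{4}$$

*Case 1: $t_i<t$.* The buyer is inactive before and after the deviation. Both sides are zero.

*Case 2: $t\le t_i<z$.* By Claim 3.2 the buyer leaves, so her payment changes by $-\min\{t,\beta\}$. Let $h(u)=k(u)\min\{u,\beta\}$. By (2),
$$h'\le k+\frac{m-1}2\le k\psi\quad(u<\beta),\qquad h'\le\frac{(m-1)\beta}{2u}\le k\psi\quad(u>\beta).$$
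The last inequality uses $\theta\ge1/2$. Integrating from $t$ to $t_i$ gives
$$-\min\{t,\beta\}\le\int_t^{t_i}k\psi\,du-\beta k(t_i)=\int_{[t,z)}k\,d\Psi_i .$$

*Case 3: $t_i\ge z$.* Whether or not the buyer stays, her payment rises by at most $r(z)-r(t)$. Let $u_0$ be the point of $[t,z]$ nearest to $\beta$.

If $u_0>t$, then $r(t)=t$ and $\psi=m$ on $(t,u_0)$. So
$$r(u_0)-r(t)\le\pi(u_0)-t=\int_t^{u_0}k\psi\,du .$$

If $u_0<z$, then $u\ge\beta$ on $[u_0,z]$. There $f\le\beta\pi/c\le\pi$. Also $b-(m-1)t\le mu-(m-1)t\le\pi$, because $u\le c_1(\pi,t)$. Thus $r=\max\{f,\,b-(m-1)t\}$ on this interval, and (4) gives
$$r(z)-r(u_0)\le f(z)-f(u_0)\le\int_{u_0}^zk\psi\,du .$$
Adding the two bounds finishes this case.

**Downward deviations ($p<t$).** On $[z,t]$ we have $k\le1$ and $\pi\le t$. Therefore
$$c\le\frac{\pi+(m-1)t}{m}\le\frac{\sqrt{\pi t}+(m-1)t}{m}=\sqrt{tu}.$$
It follows that $(\pi t/c^2)^\theta\ge k^{2\theta}\ge k^2$. Moreover, since $\pi\le t$, the share $s$ is nonincreasing in $\theta$, and at $\theta=1/2$ we would have $f=\beta k$. Consequently
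$$f'\ge k\psi\quad\text{for }u\ge\beta,\qquad\text{and}\qquad f\le\beta k.\tag{5}$$

If $t_i<z$, the buyer is inactive before and after, and both sides are zero. Otherwise put $v=\min\{t,t_i\}\ge z$. We claim that
$$r(z)+\int_z^vk\psi\,du\le k(v)\min\{v,\beta\}.\tag{6}$$
Recall from Claim 3.1 that $r(z)=\min\{\pi(z),f(z)\}$.

- If $v\le\beta$, the left side of (6) is at most $\pi(v)=vk(v)^2\le vk(v)$.
- If $\beta\le z$, it is at most $f(v)\le\beta k(v)$, by (5).
- If $z<\beta<v$, then $r(z)+\int_z^\beta k\psi\,du\le\pi(\beta)=\beta k(\beta)^2$. On $(\beta,v)$, (2) gives $k\psi\le k(m-1)\beta/u\le(\beta k^2)'$. So the left side is at most $\beta k(v)^2\le\beta k(v)$.

This proves (6). The buyer's new payment is at most $r(z)$. If $t_i\ge t$, the right side of (6) is her old payment, and $\Psi_i$ has no atom in $[z,t)$. If $t_i<t$, her old payment is zero, and the right side is $\beta k(t_i)$, the contribution of her atom to $-\int_{[z,t)}k\,d\Psi_i$. In both cases (6) gives the required inequality. ∎

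**Theorem 3.6.** *Suppose every buyer has a positive threshold and an exponent $\rho_i\in[-\infty,-1]$. Then $\Phi$ attains its maximum at a state, and the CONSTPROD prices at any maximizing state form an equitable equilibrium.*

*Proof.* The function $\Phi$ is left-continuous. It increases up to the first state and between consecutive states, drops just after each state, and is constant after the last. Hence it attains its maximum at a state.

Fix $t>0$ and a deviation $p>0$ with $p\ne t$. Let $z$ and $k$ be as in Lemma 3.5, let $I$ be the interval between $t$ and $z$, and put $K(u)=k(u)u^{-\gamma}$. Then $k\,d\Psi=K\,d\Phi$, $K>0$ on $I$, and
$$K'(u)=\gamma m\,u^{-\gamma-1}\big(\sqrt{t/u}-1\big).\tag{7}$$
So $K$ increases up to $t$ and decreases afterwards. For either direction of deviation, integration by parts in Lemma 3.5 yields
$$R(p,t)-R(t,t)\le K(z)\big(\Phi(z)-\Phi(t)\big)+\int_I|K'(u)|\big(\Phi(u)-\Phi(t)\big)\,du.\tag{8}$$
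If $t$ maximizes $\Phi$, the right side is nonpositive. A deviation to $p=0$ earns nothing. Thus $(t,\dots,t)$ is an equilibrium. It has trade because $t$ is a state, and revenues are equal by symmetry. ∎

**Theorem 3.7.** *Suppose budgets, thresholds, proportions and finite exponents are rationals given in binary. Under the hypotheses of Theorem 3.6, an exact equitable equilibrium with rational prices can be computed in polynomial time.*

*Proof Sketch.* There are at most $n$ states, and all are rational. The values of $\Phi$ involve sums of square roots, so we avoid comparing them exactly. Inequality (8) has enough slack that a state whose potential is exponentially close to the maximum is already an exact equilibrium. Appendix A.1 gives the full proof.

### 3.3. Best Equilibrium

**Theorem 3.8.** *Let $t^*$ be the smallest state whose CONSTPROD prices are an equilibrium. Among equitable equilibria, these prices maximize (i) seller revenue, (ii) every buyer's utility, and hence welfare, and (iii) participation. The state $t^*$ can be found with $O(n^3)$ arithmetic operations, comparisons and evaluations of real powers.*

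The proof is in Appendix A.2. For Leontief buyers, KSM show that these prices are optimal among all equilibria. With finite exponents, the restriction to equitable equilibria is necessary.

*Example 3.9.* Take $m=2$, $\rho=-1$, and two buyers with $(b,\tau)=(10,1)$ and $(1,1/8)$. The states are $5$ and $4$. At prices $(4,4)$ a seller earns $4.5$, but she can earn $6$ by charging $6$. So the only equitable equilibrium is $(5,5)$, with one active buyer and total revenue $10$.

At prices $(9,1)$ both buyers can just afford their thresholds; the second buys $(1/12,1/4)$. Raising either price loses both buyers, and by (1) lowering a price does not increase any payment to that seller. This is an equilibrium with two active buyers and total revenue $11$.

## 4. Weakly Complementary and Substitutable Data

This section shows that Theorem 3.6 extends neither to larger exponents nor to arbitrary share parameters. Both results exclude every equilibrium with trade, equitable or not. Full proofs are in Appendix B.

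### 4.1. Non-Existence above the Threshold

**Theorem 4.1.** *For every $\rho\in(-1,1)$, there is a market with two sellers and finitely many buyers, all with exponent $\rho$ and positive thresholds, that has no equilibrium with trade. Four buyer types suffice.*

*Proof Sketch.* Most buyers need both datasets in full, which keeps the sum of prices near $2$. Two small groups accept slightly lower quality and leave the market along two nearby price curves. Because $\sigma>1/2$, on the lower curve the dearer seller prefers to move to the upper one. On the upper curve, the cheaper seller prefers to move to the lower one.

These moves widen the gap between the prices. Before the gap becomes large enough to be stable, the dearer seller prefers to cut her price and attract a fourth, poorer group. But whenever that group is served, the cheaper seller prefers to raise her price.

The endpoint $\rho=1$ is Theorem 4.1 of KSM. Hence, *for a common exponent $\rho\in[-\infty,1]$, every market has an equilibrium with trade if and only if $\rho\le-1$.*

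### 4.2. Non-Existence with Unequal Shares

For $\alpha\in(0,1)$, let $M^\alpha_\rho(\mathbf y)=\big((1-\alpha)y_1^\rho+\alpha y_2^\rho\big)^{1/\rho}$.

**Theorem 4.2.** *For every finite $\rho<1$, there are $\alpha\in(0,1)$ and a two-seller market with common quality function $M_\rho^\alpha$ and positive thresholds that has no equilibrium with trade.*

## 5. Discussion

The existence theorem for Leontief data markets extends to any mixture of buyers with elasticities of substitution at most $1/2$, and to no larger elasticity. We have not extended the results of KSM on zero thresholds or best-response dynamics. In particular, $\Phi$ controls deviations only from uniform prices, so it does not show that decentralized updates converge. It also remains open how good an approximate equilibrium can be guaranteed for $\rho>-1$.

## A. Appendix for Section 3

### A.1. Proof of Theorem 3.7

Scale the budgets so that the largest state is $1$. Let $d\in(0,1]$ be the minimum of all $\beta_i$ and all gaps between distinct states. Set
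$$\kappa=(d/2)^{\gamma+1},\qquad \ell=\frac{\kappa}{nm},\qquad \varepsilon_0=\frac{\kappa^2\ell^3}{64}.$$
We show that any state $t$ with $\Phi(t)\ge\max\Phi-\varepsilon_0$ gives an exact equilibrium.

The density of $d\Phi$ is at most $nm$ everywhere. On $[d/2,1)$ it is at least $\kappa$, by the contribution of a buyer with $t_i=1$. The drop of $\Phi$ after each state is at least $d^{\gamma+1}\ge2\kappa$. Since $t\ge d$ and $\ell\le d/2$, these facts imply
$$\Phi(u)-\Phi(t)\le-\kappa|u-t|\qquad\text{whenever }|u-t|\le\ell.$$
So the right side of (8) is nonpositive if $|z-t|\le\ell$.

Otherwise, $I$ contains an interval of length $\ell/2$ on which $\ell/2\le|u-t|\le\ell$. There $u\le2$, and (7) gives
$$|K'(u)|=\gamma m\,u^{-\gamma-1}\frac{|t-u|}{u+\sqrt{ut}}\ge2^{-\gamma-4}\ell .$$
This interval contributes at most $-2^{-\gamma-6}\kappa\ell^3$ to (8). The total weight in (8) is $K(z)+\int_I|K'|=K(t)\le d^{-\gamma}$. So everything else contributes at most $\varepsilon_0d^{-\gamma}\le2^{-\gamma-6}\kappa\ell^3$. No deviation is profitable.

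It remains to find such a state. Integrating Definition 3.4 gives
$$\Phi(t)=\sum_i\Big[\frac{2m}{m+1}\min\{t,\beta_i\}^{\gamma+1}+2\theta_i\beta_i\big(\min\{t,t_i\}^\gamma-\beta_i^\gamma\big)^+-\beta_it_i^\gamma\,\mathbb 1[t>t_i]\Big].$$
As $2\gamma$ is an integer, this involves only rationals of polynomial length and their square roots. Also $\log(1/\varepsilon_0)=O(m\log(2/d)+\log(nm))$ is polynomial in the input length. Evaluate $\Phi$ at every state to within $\varepsilon_0/2$ and choose a state $t$ with the largest estimate. Undo the scaling and output $p_j=t/w_j$. ∎

### A.2. Proof of Theorem 3.8

The state $t^*$ exists by Theorem 3.6. By Claim 3.3, every other equitable equilibrium has a uniform price $t>t^*$. All prices are lower at $t^*$, which gives (ii) and (iii).

For (i), let a seller deviate from $t^*$ to $t$. Every buyer with $t_i\ge t$ stays active by Claim 3.2, and pays her at least $\min\{t,\beta_i\}$ by (1). Thus $R(t^*,t^*)\ge R(t,t^*)\ge R(t,t)$.

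To test a state $t$, note that $r_i(p,t)$ is nondecreasing in $p$. The set of $p$ at which buyer $i$ is active is empty or a bounded interval $[0,\bar p_i]$. Hence some $\bar p_i>0$ is a best response.

At such a price, a cheapest bundle $(y,y',\dots,y')$ of quality $\tau_i$ costs exactly $b_i$. If $\rho_i=-\infty$ or no cap binds, then $c_{\theta_i}(\bar p_i,t)=t_i$. Otherwise $y=1$ or $y'=1$, the quality determines the other coordinate, and $\bar p_i=(b_i-(m-1)ty')/y$. This gives at most three explicit candidates per buyer.

At each candidate, Claim 3.1 gives every buyer's bundle, and hence her activity and payment, in $O(n)$ operations in total. Testing all states takes $O(n^3)$ operations. ∎

## B. Appendix for Section 4

### B.1. Proof of Theorem 4.1

Fix $\rho\in(-1,1)$, so $\sigma=1/(1-\rho)>1/2$. Let $\delta>0$ be sufficiently small, and put $\varepsilon=\delta^{4/3}$ and $\zeta=\delta^{5/3}$. Then
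$$\delta^2\ll\zeta\ll\varepsilon\ll\delta .$$
Asymptotic notation refers to $\delta\to0$. It is uniform in the prices considered, with constants depending only on $\rho$. For prices $(p,q)$, write $t=(p+q)/2$ and $a=(p-q)/2$. The seller charging $p$ earns $R(p,q)$.

**The cost of meeting a threshold.** Let $g(\eta)=1/M_\rho(1-\eta,1+\eta)$, so that $1\le g(\eta)=1+O(\eta^2)$. Put
$$\tau=\frac1{(1+4\delta)g(4\delta)}=1-O(\delta).$$
The bundles in $[0,1]^2$ of quality $\tau$ are $\tau g(\eta)(1-\eta,1+\eta)$ with $|\eta|\le4\delta$. The cheapest of them costs $2\tau c(p,q)$, where
$$c(p,q)=\min_{|\eta|\le4\delta}g(\eta)(t-\eta a).$$
Without caps, the optimum satisfies $(1+\eta)/(1-\eta)=(p/q)^\sigma$. The minimizer is therefore
$$\eta=\text{the projection of }\tanh\big(\tfrac\sigma2\ln(p/q)\big)\text{ onto }[-4\delta,4\delta].\tag{9}$$
In particular,
$$\min\{p,q\}\le t-|\eta a|\le c\le t.\tag{10}$$

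For $z\in[1,1+\varepsilon]$ and $q\in[0,2)$, let $P_z(q)>0$ be the solution of $c(P_z(q),q)=z$. By the envelope theorem, the partial derivatives of $c$ are $g(\eta)(1-\eta)/2$ and $g(\eta)(1+\eta)/2$. Hence
$$\frac{\partial P_z}{\partial z}=2+2\eta+O(\eta^2),\qquad \frac{\partial P_z}{\partial q}=-\frac{1+\eta}{1-\eta}\ge-1-9\delta.\tag{11}$$

**The market.** There are four types.

| Type | Threshold | Budget | Mass | Active when |
|---|---|---|---|---|
| A | $1$ | $2(1+\varepsilon+\zeta)$ | $1$ | $t\le1+\varepsilon+\zeta$ |
| B | $1$ | $2(1-5\delta)$ | $\mu_B$ | $t\le1-5\delta$ |
| L | $\tau$ | $2\tau$ | $\mu_L$ | $c\le1$ |
| H | $\tau$ | $2\tau(1+\varepsilon)$ | $\mu_H$ | $c\le1+\varepsilon$ |

Call a type *tight* if its condition holds with equality. Let $P_A(q)=2(1+\varepsilon+\zeta)-q$, $P_B(q)=2-10\delta-q$ and $q_0=1-6\delta$. Choose rational masses satisfying
$$\tau\mu_L=2\varepsilon+(1-\sigma)\varepsilon^2+o(\varepsilon^2),\qquad \mu_H=3\zeta+o(\zeta),\qquad(1+\mu_B)P_B(q_0)=P_1(q_0)+o(\delta^2).$$
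By (10), $P_1(q_0)=1+6\delta+O(\delta^2)$, so $\mu_B=10\delta+O(\delta^2)$. Multiplying the masses by a common denominator gives a finite market with the same equilibria.

**Two facts about payments.** By (1), the payment $r$ of an active L or H buyer is Lipschitz in the recipient's price $p$, with constant $\max\{1,|1-\sigma|\}$. Indeed, where $r=bs\le p$, its derivative is $(1-\sigma)(1-s)r/p$. (If $q=0$, then $r=\min\{p,b\}$.) Also $r\ge\min\{p,b-q\}$, so
$$p-O(\delta)\le r\le p\qquad\text{whenever A is active.}\tag{12}$$

**The incentive to serve B.** On $[0,2-10\delta]$, define
$$Q=\min\{P_1,P_A\},\qquad G=(1+\mu_B)P_B-Q.$$
We have $Q(q_0)=P_1(q_0)$, since $\delta^2\ll\zeta$, and so $G(q_0)=o(\delta^2)$. By (11), $G'\le-\mu_B+9\delta\le-\delta/2$ almost everywhere. Thus
$$G(q)\ge\delta^2/3\ \text{ for }q\le1-7\delta,\qquad G(q)\le-\delta^2/3\ \text{ for }q\ge1-5\delta.\tag{13}$$

**The incentive to move between L and H.** For $|x|\le7.5\delta$, define
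$$D(x)=R\big(P_{1+\varepsilon}(1-x),\,1-x\big)-R\big(P_1(1-x),\,1-x\big).$$

**Claim B.1.** *$D(x)>0$ for $0\le x\le7.5\delta$, and $D(x)<0$ for $-7.5\delta\le x\le-\varepsilon$.*

*Proof.* Put $\omega=|x|+\varepsilon$, and let $\chi(x)$ be the projection of $\sigma x$ onto $[-4\delta,4\delta]$. Consider the prices $(P_{1+v}(1-x),1-x)$ for $v\in[0,\varepsilon]$.

By (10), $t=1+O(\delta)$, and hence $a=t-1+x=O(\delta)$. Then (9) gives $\eta=O(|a|)$, so $t=1+v+O(a^2)$. It follows that
$$a=x+v+O(\omega^2),\qquad \eta=\chi(x+v)+O(\omega^2).$$
At all these prices A is active, because $\omega^2\ll\zeta$, and B is inactive. As $v$ goes from $0$ to $\varepsilon$, revenue changes in three ways.

- By (11), the payment of A rises by $2\varepsilon+2\int_0^\varepsilon\chi(x+v)\,dv+O(\varepsilon\omega^2)$.
- Type L leaves. At $v=0$ it is tight and buys its cheapest bundle of quality $\tau$. The loss is $\mu_L\tau g(\eta)(1-\eta)P_1(1-x)=\mu_L\tau\big(1+x-\chi(x)+O(\omega^2)\big)$.
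- Type H stays. By the Lipschitz bound, its total payment changes by $O(\zeta\varepsilon)=o(\varepsilon^2)$.

Therefore
$$D(x)=2\int_0^\varepsilon\chi(x+v)\,dv+2\varepsilon\big(\chi(x)-x\big)-(1-\sigma)\varepsilon^2+o(\varepsilon\omega).$$

If $|x|\le2\delta/\sigma$, no projection occurs, and
$$D(x)=(2\sigma-1)\,\varepsilon\,(2x+\varepsilon)+o(\varepsilon\omega).$$
For $x\ge0$ we have $2x+\varepsilon\ge\omega$, and for $x\le-\varepsilon$ we have $2x+\varepsilon\le-\omega/2$. Since $\sigma>1/2$, the signs are as claimed.

If $2\delta/\sigma\le|x|\le7.5\delta$, then $D(x)=2\varepsilon(2\chi(x)-x)+o(\varepsilon\delta)$. The number $2\chi(x)-x$ has the sign of $x$, and its absolute value is $\min\{(2\sigma-1)|x|,\ 8\delta-|x|\}=\Omega(\delta)$. ∎

**No price vector with trade is stable.** Suppose $(p,q)$ is an equilibrium with trade. By symmetry, assume that seller 1 charges $p\ge q$.

First, A must be active. Otherwise B is inactive too, so trade forces $q\le c\le1+\varepsilon$. Seller 1 then earns $O(\varepsilon)$, whereas charging $P_A(q)$ earns at least $1$.

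Second, some type must be tight. Otherwise a small price increase keeps the active set. It raises the payment of A at rate $1$, and it lowers the total payments of L and H at rate at most $O(\varepsilon)$. The following cases remain.

**Case 1: B is active.** Then $c\le t<1$, so B is the tight type. Hence $1-5\delta\le p\le2-10\delta$ and $q=P_B(p)$. Let seller 2 move to $Q(p)$. This changes her price by $O(\delta)$ and keeps A, L and H active. By (12) and (13), she gains at least $-G(p)-O(\varepsilon\delta)>0$.

**Case 2: B is inactive and $q\le1-7\delta$.** Let $e_L,e_H\in\{0,1\}$ indicate that L and H, respectively, are inactive. By (11), $P_{1+\varepsilon}-P_1\le2\varepsilon+O(\varepsilon\delta)$. By (10), $P_A-P_{1+\varepsilon}\le2\zeta$. If $e_L=1$, then $P_1(q)<p\le P_A(q)$, so $Q(q)=P_1(q)$. In every case,
$$p\le Q(q)+2\varepsilon e_L+2\zeta e_H+O(\varepsilon\delta).$$

Let seller 1 lower her price to $P_B(q)\ge1-3\delta$, a change of $O(\delta)$. All types are then active. By (12), each previously active L or H buyer pays her at most $O(\delta)$ less, and each newly active one pays at least $1-O(\delta)$. Her gain is at least
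$$G(q)+(\mu_L-2\varepsilon)e_L+(\mu_H-2\zeta)e_H-O(\varepsilon\delta).$$
Since $\mu_L=2\varepsilon+O(\varepsilon\delta)$ and $\mu_H>2\zeta$, this is positive by (13).

**Case 3: B is inactive and $q>1-7\delta$.** Since A is active, $p\le1+7.5\delta$. By (10), $t-c=O(\delta^2)=o(\zeta)$.

- *A is tight.* Then $c>1+\varepsilon$, so only A is active. Lowering $p$ by $2\zeta$ activates H and gains at least $\mu_H(1-O(\delta))-2\zeta>0$.
- *L is tight.* Then $p=P_1(q)$ and $q\le c=1$. Seller 1 gains $D(1-q)>0$ by moving to $P_{1+\varepsilon}(q)$.
- *H is tight.* Then $q=P_{1+\varepsilon}(p)$ and $p\ge c=1+\varepsilon$. Seller 2 gains $-D(1-p)>0$ by moving to $P_1(p)$.

Each case gives a profitable deviation, a contradiction. ∎

### B.2. Proof of Theorem 4.2

Let $N$ be large and $\xi=N^{-2}$. Asymptotic notation now refers to $N\to\infty$. Sellers 1 and 2 charge $p$ and $q$.

There are sixteen *rigid* buyers with threshold $1$: six with budget $3$, eight with budget $4.1$, and two with budget $14$. Let $F(p+q)$ be the number of them that are active. It equals $16$, $10$ and $2$ on $[0,3]$, $(3,4.1]$ and $(4.1,14]$, respectively.

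There are also *flexible* buyers with threshold $M_\rho^\alpha(1,\xi)$. Of these, $N+3$ have budget $1$ and $N$ have budget $2$. Choose $\alpha>0$ so small that
$$M_\rho^\alpha(1/2,1)<M_\rho^\alpha(1,\xi)\qquad\text{and}\qquad(1-\alpha)\xi>\alpha\xi^{\rho-1}.$$
An active flexible buyer then has $y_1>1/2$ and $y_2\ge\xi$. In particular, she is active only if $p<4$.

If $q\ge\xi p$, she must have $y_1=1$. Otherwise $(1-\alpha)y_1^{\rho-1}/p>\alpha y_2^{\rho-1}/q$, and she would shift money to dataset 1. So for $q\ge\xi p$, a flexible buyer with budget $b$ is active exactly when $p+\xi q\le b$. She then pays the two sellers $p$ and $\min\{q,b-p\}$.

Suppose $(p,q)$ is an equilibrium with trade. Then $p\le14$.

**Step 1: $q>14\xi$.** Otherwise seller 2 earns $o(1)$. If $p\le13$, she earns at least $2$ by charging $1$. If $p>13$, seller 1 earns at most $28$, and she earns at least $N$ by charging $1$. The description of flexible buyers therefore applies to all price vectors below.

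**Step 2: $p+q\le14$.** Otherwise only flexible buyers trade, so $p\le2$. By moving to $14-p$, seller 2 keeps their payments and adds two rigid buyers.

**Step 3: $p$ is near $1$ or $2$.** Seller 1 can earn $2N-o(1)$ by charging $2-\xi q$, and the rigid buyers pay her only $O(1)$. If the buyers with budget $1$ are active, this forces $1-o(1)\le p\le1$. Otherwise it forces $2-o(1)\le p\le2$.

**Step 4: both possibilities fail.** Seller 2 receives at most $\sum(b-p)^+$ from the flexible buyers. At any price $q'\in[\max\{1,2-p\},14]$ she receives this amount up to $O(N\xi)=o(1)$. So equilibrium requires
$$qF(p+q)\ge q'F(p+q')-o(1)\qquad\text{for all such }q'.$$

If $p=1-o(1)$, the maxima of $qF(p+q)$ on the three intervals are $32$, $31$ and $26$, up to $o(1)$. Hence $q=2+o(1)$. Seller 1 earns at most $2N+19$, but charging $2-\xi q$ earns $(N+10)(2-\xi q)=2N+20-o(1)$.

If $p=2-o(1)$, the maxima are $16$, $21$ and $24$, up to $o(1)$. Hence $q=12+o(1)$. Seller 1 earns at most $2N+4$, but charging $1-\xi q$ earns $(2N+5)(1-\xi q)=2N+5-o(1)$.

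In both cases seller 1 has a profitable deviation, a contradiction. ∎
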